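\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,cite}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{\bf Theorem}
\newcommand{\bw}{\boldsymbol w}
\newcommand{\bh}{\boldsymbol h}
\newcommand{\bI}{\boldsymbol I}
\newcommand{\bzero}{\boldsymbol 0}

\begin{document}

\title{A Short Convergence Proof for Federated Learning With Inexact Local Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, the convergence theorem of Yang, Chen, Saad, Hong, and Shikh-Bahaei for federated learning (FL) over wireless networks is given a short proof. The theorem states that, if all users solve their local problems to a relative accuracy $\eta$, then $a/(1-\eta)$ global iterations suffice, where $a$ is an explicit constant. The proof rests on one observation: after normalization, the global loss lies below the local objective of each user and above a rescaled copy of the same objective. Evaluating each bound at one point gives the theorem. No auxiliary lemma is needed, and no norm of a gradient or of an update is estimated. The argument keeps the original assumptions and parameter range, and it divides $a$ by twice the condition number. A scalar example shows that the resulting constant is the smallest possible when the dataset sizes are arbitrary.
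\end{abstract}

\section{Introduction}

Federated learning (FL) lets wireless users train a common model while their data stay on their own devices \cite{mcmahan}. Each global iteration costs computation at the users and transmission to a base station (BS). Time and energy can therefore be budgeted only if one knows how the number of global iterations depends on the accuracy of the local computation. Yang \emph{et al.} \cite[Theorem~1]{yang} answered this question for an inexact form of the distributed approximate Newton (DANE) method. Their energy and completion time minimization problems are both built on that theorem.

The convergence of DANE and its variants has also been analyzed in \cite{shamir,reddi,dinh}. The method was introduced in \cite{shamir} with exact local solutions. The authors in \cite{reddi} and \cite{dinh} allowed inexact solutions, with the error measured by a norm. However, their rates require this error to be sufficiently small, whereas \cite{yang} measures it in function values and allows every $\eta<1$. Accuracy in function values was used for a distributed dual method in \cite{jaggi}, and for Newton-type methods in \cite{lee,karimireddy}. The works in \cite{lee,karimireddy} are the closest to this paper in technique, but they minimize one model with a quadratic smooth part at each iteration. General majorizing surrogates were studied in \cite{mairal} and \cite[Proposition~2.10]{lange} under exact minimization. For the theorem of \cite{yang} itself, we know of no earlier proof simpler than the original one, which passes from function values to norms of updates, then to norms of gradients, and back.

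This paper proves the theorem by comparing function values directly. The contributions are the following:
\begin{itemize}
\item We give a self-contained proof of \cite[Theorem~1]{yang} in four displayed formulas. It uses only the facts that a convex function is minimized where its gradient vanishes and that it satisfies Jensen's inequality.
\item The same proof lowers the bound on the number of global iterations by the factor $2L/\gamma$, where $L/\gamma$ is the condition number.
\item We show by a separate example that the new constant cannot be lowered further.
\end{itemize}

Section II recalls the model. Section III states the results and compares the proof with earlier ones, and Section IV concludes. The proofs are in the appendices.

\section{System Model}

\subsection{FL Model}

We use the notation of \cite{yang}. A BS serves $K$ users. User $k$ holds $D_k$ samples, which define a loss function $F_k:\mathbb R^d\to\mathbb R$. With $D=\sum_{k=1}^K D_k$, the training problem is
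\begin{equation}\label{global}
\min_{\bw}\; F(\bw)\triangleq\sum_{k=1}^K\frac{D_k}{D}F_k(\bw).
\end{equation}
As in \cite{yang}, the losses are twice differentiable, and there are constants $0<\gamma\le L$ such that, for all $k$ and $\bw$:
\begin{itemize}
\item[-] A1: $\nabla^2F_k(\bw)\preceq L\bI$.
\item[-] A2: $\nabla^2F_k(\bw)\succeq \gamma\bI$.
\end{itemize}
Being a convex combination of the $F_k$, the function $F$ also satisfies A1 and A2. In particular, it has a unique minimizer $\bw^*$.

\subsection{FL Algorithm}

Given the global model $\bw$ and a parameter $\xi>0$, the local objective of user $k$ is
\begin{align}\label{local}
G_k(\bw,\bh)\triangleq{}&F_k(\bw+\bh)\nonumber\\
&-\big(\nabla F_k(\bw)-\xi\nabla F(\bw)\big)^T\bh .
\end{align}
By A2, it has a minimum $G_k^*(\bw)$ over $\bh$. An update $\bh_k$ has \emph{local accuracy} $\eta\in[0,1)$ if
\begin{equation}\label{acc}
G_k(\bw,\bh_k)-G_k^*(\bw)\le\eta\big(G_k(\bw,\bzero)-G_k^*(\bw)\big).
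\end{equation}
The training procedure is shown in Algorithm~1.\footnote{Throughout, $\nabla F$ is the gradient of \eqref{global}, as it is in the proof in \cite{yang}. The pseudocode in \cite{yang} writes it as $\frac1K\sum_k\nabla F_k$, which is the same vector when the $D_k$ are equal. If this unweighted mean is used with unequal $D_k$, the algorithm minimizes $\frac1K\sum_kF_k$ instead of \eqref{global}, and Theorem~\ref{main} holds for that loss.}
In \cite{yang}, step 4 is carried out by gradient descent with a step size $\delta$, started at $\bzero$ and stopped as soon as \eqref{acc} holds. Our convergence proof uses only \eqref{acc}, so it covers this solver and any other.

\begin{algorithm}[t]
\caption{FL With Local Accuracy $\eta$ \cite{yang}}
\begin{algorithmic}[1]
\STATE Choose an initial model $\bw^{(0)}$.
\FOR{$n=0,1,2,\dots$}
\STATE The BS collects the local gradients and broadcasts $\nabla F(\bw^{(n)})$.
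\STATE Each user $k$ uploads an update $\bh_k^{(n)}$ that satisfies \eqref{acc} at $\bw=\bw^{(n)}$.
\STATE The BS broadcasts $\bw^{(n+1)}=\bw^{(n)}+\frac1K\sum_{k=1}^K\bh_k^{(n)}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We denote the optimality gap after $n$ global iterations by
\begin{equation}
e_n\triangleq F(\bw^{(n)})-F(\bw^*).
\end{equation}
The model $\bw^{(n)}$ has \emph{global accuracy} $\epsilon_0\in(0,1)$ if $e_n\le\epsilon_0e_0$.

\section{Convergence Analysis}

In this section, we first bound the number of global iterations. We then compare the proof with earlier arguments and show that its constant is tight.

\subsection{Number of Global Iterations}

\begin{theorem}\label{main}
Let A1 and A2 hold, and let $0<\xi\le\gamma/L$ and $0\le\eta<1$. Then Algorithm~1 satisfies
\begin{equation}\label{rate}
e_{n+1}\le\Big(1-(1-\eta)\frac{\gamma\xi}{L}\Big)e_n,\quad\forall n\ge0 .
\end{equation}
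Consequently, $e_n\le\epsilon_0e_0$ whenever
\begin{equation}\label{count}
n\ge\frac{a^\star}{1-\eta},\qquad a^\star\triangleq\frac{L}{\gamma\xi}\ln\frac1{\epsilon_0}.
\end{equation}
\end{theorem}

\emph{Proof:} Given in Appendix A. \hfill$\Box$

Theorem~1 of \cite{yang} is the second assertion with $a^\star$ replaced by
\begin{equation}
a=\frac{2L^2}{\gamma^2\xi}\ln\frac1{\epsilon_0}=\frac{2L}{\gamma}\,a^\star .
\end{equation}
Since $a>a^\star$, it follows at once, including the endpoint $\xi=\gamma/L$.

The energy and the completion time in \cite{yang} are modeled as proportional to $a$. Hence $a^\star$ can be substituted for $a$ without changing the form of the resource allocation problems studied there. For a fixed allocation, both budgets shrink by the factor $2L/\gamma$. This is a gain in the guarantee only, since the FL algorithm is the same.

\subsection{Comparison With Earlier Proofs}

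The proof in \cite[Appendix B]{yang} has sixteen numbered displays. It starts with a lemma that provides two-sided inequalities for gradient differences and a Polyak--{\L}ojasiewicz (PL) inequality. It then expands $F$ at the averaged update, bounds the squared norm of that average, and expresses the progress through the norms of the exact local solutions. Their optimality conditions convert these norms into $\|\nabla F\|$, and the PL inequality converts $\|\nabla F\|$ into $e_n$.

Appendix A replaces these steps by the two-sided bound \eqref{sandwich}. The upper half says that progress on any one local objective is already progress on $F$. The lower half says that each normalized local objective can decrease by a fixed fraction of $e_n$. Both halves are read off from one ordering of Hessians, so neither the exact local solutions nor the size of $\nabla F$ has to be examined.

The ideas behind this argument have earlier sources. The normalized local objective appears in \cite[Section~3]{shamir}, and the upper half of \eqref{sandwich} is a hypothesis in \cite[Section~5]{shamir} for a variant that keeps the exact solution of one machine. Descent through an upper bound is the majorization-minimization principle \cite{lange}. Comparing functions through their Hessians is the basis of relative smoothness \cite{lu}. Testing a model on the segment toward $\bw^*$ is a device of \cite{nesterov,mairal}, the form of \eqref{acc} used in the proof is that of \cite[Eq.~(3)]{lee}, and inexact updates are averaged by convexity in \cite{jaggi}. The nearest argument is in \cite{karimireddy}, where the objective is placed between two quadratics and a further lemma compares their minima. What is added here is that the DANE local objective and its own rescaling can serve as the two bounds. This removes the intermediate quadratics and the comparison lemma.

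\subsection{Tightness of the Constant}

The next theorem shows that the short proof loses nothing in the constant. It is not used in the proof of Theorem~\ref{main}.

\begin{theorem}\label{tight}
Fix $0<\gamma\le L$, $0<\xi\le\gamma/L$, $\epsilon_0\in(0,1)$, and $0<b<a^\star$. There exist $\eta\in(0,1)$, an instance of \eqref{global} with scalar quadratic losses satisfying A1 and A2, an initial model, and a step size $0<\delta<1/L$ such that Algorithm~1 with local gradient descent has $e_n>\epsilon_0e_0$ at the integer $n=b/(1-\eta)$.
\end{theorem}

\emph{Proof:} Given in Appendix B. \hfill$\Box$

By Theorem~\ref{tight}, $a^\star$ is the smallest constant depending only on $(L,\gamma,\xi,\epsilon_0)$ that can be used in \eqref{count}. The example has unequal dataset sizes and $\eta$ close to $1$. We do not claim optimality for equal sizes or for each fixed $\eta$.

\section{Conclusions}

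We have derived the convergence theorem of \cite{yang} from a single two-sided comparison between the global loss and each local objective. The proof needs no further assumptions, and it yields the best constant that is valid for all local accuracies and dataset sizes.

\appendices
\renewcommand{\theequation}{\thesection.\arabic{equation}}

\section{Proof of Theorem \ref{main}}
\setcounter{equation}{0}

Fix $n$ and $k$. Write $\bw=\bw^{(n)}$ and $\theta=\gamma\xi/L\in(0,1]$, and define
\begin{equation}\label{defs}
\begin{aligned}
P(\bh)&=F(\bw+\bh)-F(\bw),\\
Q(\bh)&=\big(G_k(\bw,\bh)-G_k(\bw,\bzero)\big)/\xi .
\end{aligned}
\end{equation}
By \eqref{local}, the three functions $Q(\theta\bh)/\theta$, $P(\bh)$, and $Q(\bh)$ all have value $0$ and gradient $\nabla F(\bw)$ at $\bh=\bzero$. By A1, A2, and $L\le\gamma/\xi$, their Hessians are ordered:
\begin{equation}\label{hess}
\begin{aligned}
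\frac{\gamma}{L}\nabla^2F_k(\bw+\theta\bh)&\preceq\gamma\bI\preceq\nabla^2F(\bw+\bh)\\
&\preceq L\bI\preceq\frac1\xi\nabla^2F_k(\bw+\bh).
\end{aligned}
\end{equation}
Thus $P(\bh)-Q(\theta\bh)/\theta$ and $Q(\bh)-P(\bh)$ are convex, with zero value and zero gradient at $\bzero$. Both are therefore nonnegative, that is,
\begin{equation}\label{sandwich}
Q(\theta\bh)/\theta\le P(\bh)\le Q(\bh),\quad\forall\bh\in\mathbb R^d .
\end{equation}

Condition \eqref{acc} reads $Q(\bh_k^{(n)})\le(1-\eta)\min_{\bh}Q(\bh)$. Together with \eqref{sandwich}, it gives
\begin{equation}\label{chain}
\begin{aligned}
P(\bh_k^{(n)})\le Q(\bh_k^{(n)})&\le(1-\eta)\,Q\big(\theta(\bw^*-\bw)\big)\\
&\le(1-\eta)\theta\,P(\bw^*-\bw)\\
&=-(1-\eta)\theta e_n .
\end{aligned}
\end{equation}
This holds for every $k$. Since $P$ is convex, the same bound holds at the average of the $\bh_k^{(n)}$, where $P$ equals $e_{n+1}-e_n$. This is \eqref{rate}. Iterating and using $1-x\le\exp(-x)$, we obtain $e_n\le\exp(-n(1-\eta)\theta)\,e_0$, which is at most $\epsilon_0e_0$ under \eqref{count}. \hfill$\Box$

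\section{Proof of Theorem \ref{tight}}
\setcounter{equation}{0}

Let $\theta=\gamma\xi/L$. For an integer $n>b$, put $\eta=1-b/n$, so that $n=b/(1-\eta)$. As $n\to\infty$, we have $2n(1-\sqrt\eta)\to b$, and hence
\begin{equation}\label{limit}
\big(1-(1-\sqrt\eta)\theta\big)^{2n}\to\exp(-b\theta)>\exp(-a^\star\theta)=\epsilon_0 .
\end{equation}
Fix $n$, and with it $\eta$, such that the left-hand side of \eqref{limit} exceeds $\epsilon_0$.

Take $d=1$, $w^{(0)}=1$, and $F_k(w)=c_kw^2/2$. Let $(c_1,D_1)=(\gamma,K^2)$, and let $(c_k,D_k)=(L,1)$ for $2\le k\le K$. Then A1 and A2 hold, and $F(w)=cw^2/2$ with
\begin{equation}
c=\frac{K^2\gamma+(K-1)L}{K^2+K-1}.
\end{equation}
Completing the square in \eqref{local} gives
\begin{equation}
G_k(w,h)-G_k^*(w)=\frac{c_k}{2}(h-h_k^*)^2,\quad h_k^*=-\frac{\xi cw}{c_k}.
\end{equation}

With $0<\delta<1/L$, the $i$-th local gradient iterate is $(1-(1-\delta c_k)^i)h_k^*$. For $w\ne0$, it satisfies \eqref{acc} exactly when $(1-\delta c_k)^i\le\sqrt\eta$. Let $r_k$ be the value of $(1-\delta c_k)^i$ at the first such $i$. It does not depend on $w$, and $(1-\delta L)\sqrt\eta<r_k\le\sqrt\eta$. Each global iteration therefore multiplies a nonzero model by $1-x$, where
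\begin{equation}
x=\frac{\xi c}{K}\sum_{k=1}^K\frac{1-r_k}{c_k}.
\end{equation}

Now let $K\to\infty$ and $\delta\to0$. Then $c\to\gamma$, $\frac1K\sum_k1/c_k\to1/L$, and $r_k\to\sqrt\eta$ uniformly in $k$. Hence $x\to(1-\sqrt\eta)\theta\in(0,1)$. For large $K$ and small $\delta$, the models stay nonzero, and $e_n/e_0=(1-x)^{2n}>\epsilon_0$ by the choice of $n$. \hfill$\Box$

\begin{thebibliography}{12}

\bibitem{mcmahan}
H.~B. McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.

\bibitem{yang}
Z.~Yang, M.~Chen, W.~Saad, C.~S. Hong, and M.~Shikh-Bahaei, ``Energy efficient federated learning over wireless communication networks,'' \emph{IEEE Trans. Wireless Commun.}, vol.~20, no.~3, 2021, arXiv:1911.02417.

\bibitem{shamir}
O.~Shamir, N.~Srebro, and T.~Zhang, ``Communication efficient distributed optimization using an approximate Newton-type method,'' in \emph{Proc. ICML}, 2014, arXiv:1312.7853.

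\bibitem{reddi}
S.~J. Reddi, J.~Kone\v{c}n\'y, P.~Richt\'arik, B.~P\'oczos, and A.~Smola, ``AIDE: Fast and communication efficient distributed optimization,'' 2016, arXiv:1608.06879.

\bibitem{dinh}
C.~T. Dinh, N.~H. Tran, M.~N.~H. Nguyen, C.~S. Hong, W.~Bao, A.~Y. Zomaya, and V.~Gramoli, ``Federated learning over wireless networks: Convergence analysis and resource allocation,'' 2019, arXiv:1910.13067.

\bibitem{jaggi}
M.~Jaggi, V.~Smith, M.~Tak\'a\v{c}, J.~Terhorst, S.~Krishnan, T.~Hofmann, and M.~I. Jordan, ``Communication-efficient distributed dual coordinate ascent,'' in \emph{Proc. NIPS}, 2014, pp. 3068--3076.

\bibitem{lee}
C.-P. Lee and S.~J. Wright, ``Inexact successive quadratic approximation for regularized optimization,'' \emph{Comput. Optim. Appl.}, vol.~72, 2019, arXiv:1803.01298.

\bibitem{karimireddy}
S.~P. Karimireddy, S.~U. Stich, and M.~Jaggi, ``Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients,'' 2018, arXiv:1806.00413.

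\bibitem{mairal}
J.~Mairal, ``Optimization with first-order surrogate functions,'' in \emph{Proc. ICML}, 2013, arXiv:1305.3120.

\bibitem{lange}
K.~Lange, J.-H. Won, A.~Landeros, and H.~Zhou, ``Nonconvex optimization via MM algorithms: Convergence theory,'' 2021, arXiv:2106.02805.

\bibitem{lu}
H.~Lu, R.~M. Freund, and Y.~Nesterov, ``Relatively smooth convex optimization by first-order methods, and applications,'' \emph{SIAM J. Optim.}, vol.~28, no.~1, pp. 333--354, 2018.

\bibitem{nesterov}
Y.~Nesterov, ``Gradient methods for minimizing composite functions,'' \emph{Math. Program.}, vol.~140, pp. 125--161, 2013.

\end{thebibliography}

\end{document}
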